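# How many time scales does robust volatility estimation need?

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Wang and Bai (2022) estimate integrated volatility from $n$ noisy prices by fitting a Huber location to the squared returns at each of several time scales. We determine the best accuracy that $s$ such fits can give, for $2\le s\le\sqrt n$. The model has equidistant sampling, zero drift, bounded volatility and i.i.d. noise with bounded fourth moment. The lags are distinct and at most $n/2$, the thresholds are bounded away from zero, and both are fixed in advance. Over all functions of the fits, the optimal error at confidence $1-\delta\ge 7/8$ is then of order $\min\{1,(ns)^{-1/6}\sqrt{\log\delta^{-1}}\}$. An estimator that pairs the scales and staggers the thresholds attains it. In the Gaussian model we also find the exact local minimax constant for sums of arbitrary functions of $ns$ prespecified returns, when $s=o(\sqrt n)$ is even.

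**KEYWORDS** Huber loss; time scales; minimax lower bound; concentration inequality; microstructure noise

## 1. Introduction

Microstructure noise can be removed from realized volatility by comparing returns over different horizons. The two-scale estimator (TSRV) of Zhang, Mykland, and Aït-Sahalia (2005) converges at the rate $n^{-1/6}$. The multi-scale estimator of Zhang (2006) uses about $\sqrt n$ scales and reaches $n^{-1/4}$, which is optimal by Gloter and Jacod (2001). Aït-Sahalia, Mykland, and Zhang (2011) allow a general pair of scales, and Zhang (2011) treats covariances.

For heavy-tailed noise, Fan and Kim (2018) obtained sub-Gaussian deviations by applying the ideas of Huber (1964) and Catoni (2012) to pre-averaged returns. Shin, Kim, and Fan (2021) weakened the moment condition and proved a lower bound for functions of the pre-averaged variables. Wang and Bai (2022) instead apply the Huber loss to raw squared returns, separately at every scale. They note that passing from two scales to many costs complexity and computation.

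This cost is specific to their construction. A linear combination of ordinary realized variances is a single quadratic form, however many scales enter it. In the robust version, each scale is a separate nonlinear optimisation over the whole sample. One may therefore ask whether fewer fits would do, with better lags, better thresholds or a nonlinear combination rule.

We show that the optimal rate with $2\le s\le\sqrt n$ fits is $(ns)^{-1/6}$. Theorem 3.1 is a lower bound for every Borel function of the fits, when the lags (distinct, at most $n/2$) and the thresholds (bounded away from zero) are prespecified. Theorem 4.1 attains it under a fourth moment bound on i.i.d. noise, including the dependence on the confidence level. This needs new thresholds, because the two-scale tuning of Wang and Bai does not give a uniform sub-Gaussian bound (Proposition 4.1). Theorem 5.1 concerns the Gaussian model and sums of arbitrary functions of a limited number of prespecified returns. It gives the exact constant, and shows in particular that TSRV is locally asymptotically minimax among sums over $2n$ returns.

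The closest earlier result is Proposition 2 of Zhang (2006), which minimises the noise variance of a linear combination of realized variances at given lags. Together with her discretisation variance, it suggests the exponent in $(ns)^{-1/6}$ for linear rules. We know of no earlier lower bound that depends on the number of scales and allows nonlinear fits or nonlinear combinations. Ours exceeds the Gloter–Jacod bound by an unbounded factor whenever $s=o(\sqrt n)$.

Section 2 describes the model. Sections 3 and 4 contain the lower and upper bounds, and Section 5 the exact constant. All proofs are in the appendices.

## 2. Model setup

We observe
$$X(t_i)=\tilde X(t_i)+\epsilon_i,\qquad t_i=i/n,\quad i=0,\dots,n,$$
and wish to estimate $V=\int_0^1\sigma^2(t)\,dt$.

**Assumption 2.1:**

A1. *$\tilde X(t)=\int_0^t\sigma(u)\,dW_u$, where $W$ is a Brownian motion and $\sigma$ is predictable with $\sigma^2\le\nu_\gamma$.*

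A2. *The $\epsilon_i$ are i.i.d., centred and independent of $(\sigma,W)$, and $\mathbb E\epsilon_i^4\le\nu_\epsilon^2$.*

Let $\mathcal P$ be the class of these models. The positive constants $c,C$, and the meaning of "large $n$", depend only on $\nu_\gamma,\nu_\epsilon>0$. For a number of scales $s$ and a level $\delta$, put
$$L=\log\delta^{-1},\qquad m=\{n\min(s,\sqrt n)\}^{1/3}.$$
We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms. Total variation distance and Kullback–Leibler divergence are denoted by TV and KL.

## 3. Lower bound for robust time-scale estimators

### 3.1. Review of the robust estimators

The Huber loss $\ell_\alpha(z)$ equals $z^2$ for $|z|\le\alpha$ and $2\alpha|z|-\alpha^2$ otherwise. With $N_k=n-k+1$, the *fit* at lag $k$ and threshold $\alpha\in(0,\infty]$ is
$$\hat\theta_k(\alpha)=\arg\min_\theta\sum_{i=0}^{n-k}\ell_\alpha\big(\{X(t_{i+k})-X(t_i)\}^2-\theta\big).\tag{1}$$
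In case of ties we take the smallest minimiser. For $\alpha=\infty$, the quantity $N_k\hat\theta_k/k$ is the usual subsampled realized variance.

Wang and Bai divide the squared returns by $k$, which rescales both the fit and the threshold. Their two-scale estimator combines a bounded lag with a lag of order $n^{2/3}$. Their multi-scale estimator combines the lags $1,\dots,M$, with $M$ of order $\sqrt n$. Both combinations are linear.

### 3.2. Arbitrary functions of the fits

**Theorem 3.1:** *Let $n$ be large, $0<\delta\le1/8$ and $\alpha_0>0$. Let $K_1,\dots,K_s\le n/2$ be distinct deterministic lags.*

*(a) If $\alpha_1,\dots,\alpha_s\in[\alpha_0,\infty]$ are deterministic and $\hat V$ is any Borel function of $\hat\theta_{K_1}(\alpha_1),\dots,\hat\theta_{K_s}(\alpha_s)$, then*
$$\sup_{\mathbb P\in\mathcal P}\mathbb P\Big\{|\hat V-V|\ge c\min(1,\alpha_0)\min\big(1,\sqrt{L/m}\big)\Big\}\ge\delta.\tag{2}$$

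*(b) Suppose instead that $\hat V$ is a Borel function of any finite number of fitted values at these lags. Their thresholds may depend on the data, but are at least $\alpha_0$. Then (2) holds with $\alpha_0/\log n$ in place of $\alpha_0$.*

**Remark 3.1:** For $s\le\sqrt n$ we have $\sqrt{L/m}=(ns)^{-1/6}\sqrt L$. Within class (a), with $\alpha_0$ fixed, a bounded number of scales cannot improve on $n^{-1/6}$, and the rate $n^{-1/4}$ needs of order $\sqrt n$ scales. The same holds in class (b) when $\alpha_0\ge\log n$.

**Remark 3.2:** The fits are observed exactly, so it is not enough to show that they move little when the volatility changes. We must compare their joint laws in total variation, in dimension up to $c\sqrt n$. The proof adds volatility at high frequencies and cancels its effect on all $s$ estimating equations by a slight serial dependence in the noise. This intermediate law is then compared with a member of $\mathcal P$.

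**Remark 3.3:** The theorem does not cover data-dependent lags, and it degenerates as $\alpha_0\to0$. It does not restrict pre-averaging, which combines many prices before any loss is applied.

## 4. Robust paired-scale estimation

### 4.1. Thresholds chosen scale by scale

Take $K=\lceil n^{2/3}\rceil$ and fast lag one. After restoring the factor $N_k$ that turns a fitted mean into a sum, the two-scale estimator of Wang and Bai is
$$\hat V^{\rm WB}=c_n\frac nK\{\hat\theta_K(a_K)-\hat\theta_1(a_1)\},\qquad c_n\to1 .$$
When $\tilde X=0$, their thresholds are $a_k=N_k^{\kappa}[\operatorname{var}\{(\epsilon_1-\epsilon_0)^2\}/(kL)]^{1/2}$ in our normalisation. Here $\kappa=1$ if their variance term is a sum, as in their Theorem 3.1, and $\kappa=1/2$ if it is an average, as in their Remark 3.2.

**Proposition 4.1:** *Let $\delta=n^{-2}$ and $\kappa\in\{1/2,1\}$. There are models, depending on $n$, with $\tilde X=0$ and $\mathbb E\epsilon_i^4=1$ such that for large $n$*
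$$\mathbb P\{|\hat V^{\rm WB}-V|\ge cn^{1/12}\}\ge cn^{-1/2}.$$
*For $\kappa=1/2$ the probability tends to one.*

A uniform sub-Gaussian bound would instead give an error $O(n^{-1/6}\sqrt{\log n})$ outside an event of probability $o(n^{-1})$. The failure occurs because the two scales clip the noise differently, so its contribution no longer cancels.

### 4.2. The paired-scale estimator

Let $r=\lfloor s/2\rfloor$ and $K=\lceil n/m\rceil$, and define
$$\hat V^{\rm PS}=\frac{n}{Kr}\sum_{j=1}^r\{\hat\theta_{K+j}(\alpha_j)-\hat\theta_j(\alpha_j)\},\qquad \alpha_j=C_0\Big(1+\frac jr\Big)\sqrt{\frac KL}.\tag{3}$$
Within a pair the threshold is shared, so the clipped noise cancels. Across pairs the thresholds are staggered, so an atom of the noise law can lie near the corner of only a few of the losses.

**Theorem 4.1:** *There is a constant $C_0\ge1$, depending only on $\nu_\gamma,\nu_\epsilon$, such that for large $n$, $2\le s\le\sqrt n$ and $1\le L\le m$,*
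$$\sup_{\mathbb P\in\mathcal P}\mathbb P\big\{|\hat V^{\rm PS}-V|>C(ns)^{-1/6}\sqrt L\big\}\le12\delta .$$

**Remark 4.1:** Apply the theorem at level $\delta/12$, and use the estimator $0$ when $\log(12/\delta)>m$. It follows that, over class (a) with $\alpha_0=1$, the best error attainable with confidence $1-\delta$ has exact order $\min(1,\sqrt{L/m})$ for all $2\le s\le\sqrt n$ and $\delta\le1/8$.

### 4.3. Covariance estimation

Let $\tilde X,\tilde Y$ satisfy A1 in a common filtration. Suppose they are observed at deterministic previous-tick times $\tau_{1,i},\tau_{2,i}\in[t_{i-1},t_i]$, with $\tau_{1,0}=\tau_{2,0}=0$. Suppose also that the noise pairs are i.i.d. and independent of the prices, and that each component satisfies A2. The two components may be correlated.

**Corollary 4.1:** *Let $\hat V_\pm$ be (3) computed from $X(\tau_{1,i})\pm Y(\tau_{2,i})$, with $C_0$ sufficiently large. For $n,s,L$ as in Theorem 4.1, with probability at least $1-30\delta$,*
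$$\big|(\hat V_+-\hat V_-)/4-\langle\tilde X,\tilde Y\rangle_1\big|\le C(ns)^{-1/6}\sqrt L .$$

This model contains the case $Y=X$. Hence Theorem 3.1 gives a matching lower bound, both for these polarised fits and for fits to cross-products of returns.

## 5. Exact constant for additive estimators

We now allow arbitrary transformations of the returns, but require that they be added. Let $\mathcal A_N$ consist of the estimators
$$\sum_{(i,l)\in\mathcal E}f_{il}\{X(t_l)-X(t_i)\},$$
where $\mathcal E$ is a deterministic set of at most $N$ pairs $i<l$. Each $f_{il}$ is a deterministic Borel function, square integrable under every centred normal law. An additive estimator with $s$ lags belongs to $\mathcal A_{ns}$.

Let $\mathbb E_{v,\eta}$ refer to $\sigma^2\equiv v$ and $\epsilon_i\sim N(0,\eta)$. Let $U_\rho\subset(0,\infty)^2$ be the closed disc of radius $\rho>0$ about $(v_0,\eta_0)$.

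**Theorem 5.1:** *If $N=N(n)\to\infty$, then*
$$\liminf_{n\to\infty}N^{1/3}\inf_{\hat V\in\mathcal A_N}\sup_{(v,\eta)\in U_\rho}\mathbb E_{v,\eta}(\hat V-v)^2\ge(192\,\eta_0^2v_0^4)^{1/3}.$$
*Suppose that $N=ns$ with $s\ge2$ even and $s=o(\sqrt n)$. Then the estimator (3), with all $\alpha_j=\infty$ and $K\sim n\{24\eta_0^2/(Nv_0^2)\}^{1/3}$, attains this constant as $n\to\infty$ and then $\rho\to0$.*

**Remark 5.1:** For $s=2$ the bound is $(96\eta_0^2v_0^4/n)^{1/3}$, the asymptotic variance of optimally tuned TSRV. Truncation, powers, time-dependent weights and other choices of $2n$ pairs cannot reduce it in this model.

## Appendices

We begin with three lemmas and then prove the results in the order in which they were stated.

## Appendix 1. Auxiliary lemmas

Fix $k\le n/2$ and $\alpha$. For a data vector $y\in\mathbb R^{n+1}$ put $D_i=(d_ky)_i=y_{i+k}-y_i$, so that $\|d_k\|\le2$. Write $\hat\theta(y)$ for the fit (1), and define
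$$S(y,\theta)=\frac1{N_k}\sum_i\min(D_i^2,\alpha+\theta),\qquad B(y,\theta)=\frac1{N_k}\sum_i1\{D_i^2\le\alpha+\theta\}.$$

We use two elementary facts. First, the parity of $\lfloor i/k\rfloor$ divides the pairs $\{i,i+k\}$ into two families of disjoint pairs. We call this *parity splitting*. Second, the fit is monotone and translation equivariant in $(D_i^2)$. It is therefore 1-Lipschitz in these variables for the maximum norm, and locally Lipschitz in $y$.

**Lemma A.1:** *Let $\theta^*\ge0$ and $\theta^*+2|S(y,\theta^*)-\theta^*|<\alpha/2$. Then $B(y,\theta)\ge1/2$ for all $\theta\ge0$, and*
$$S(y,\theta^*)-\theta^*=\int_{\theta^*}^{\hat\theta}B(y,\theta)\,d\theta.\tag{A1}$$
*For almost every such $y$,*
$$\nabla\hat\theta=\frac{2}{N_kB(y,\hat\theta)}\sum_iD_i1\{D_i^2\le\alpha+\hat\theta\}\nabla D_i .$$

**Proof:** The case $\alpha=\infty$ is immediate. Otherwise $\{1-B(y,0)\}\alpha\le S(y,\theta^*)<\alpha/2$, which gives the first claim.

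The function $S(y,\theta)-\theta$ is nonnegative at $0$ and has derivative $-B\le-1/2$ a.e. on $[0,\infty)$. Its unique zero there is within $2|S(y,\theta^*)-\theta^*|$ of $\theta^*$, so it lies in $[0,\alpha/2)$. On $[0,\alpha]$ this function is the Huber estimating function. Thus the zero is $\hat\theta$, and (A1) follows.

With $I=\{i:D_i^2\le\alpha+\hat\theta\}$, the equation for $\hat\theta$ reads $|I|(\alpha+\hat\theta)=\sum_{I}D_i^2+N_k\alpha$. A tie $D_i^2=\alpha+\hat\theta$ therefore puts $y$ in the zero set of one of finitely many nonzero polynomials. Off these sets $I$ is locally constant, and we differentiate. ■

**Lemma A.2:** *Let $y$ have independent coordinates, and let $Z(u)=\sum_ig_i(D_i)1\{D_i^2\le u\}$ with vector-valued $g_i$. For $p=2,4$,*
$$\mathbb E\sup_u|Z(u)-\mathbb EZ(u)|^p\le C\,\mathbb E\Big(\sum_i|g_i(D_i)|^2\Big)^{p/2}.$$

**Proof:** Use parity splitting and symmetrise. Conditionally on the $D_i$, ordered by $D_i^2$, the supremum is at most the maximal partial sum of a Rademacher series. Apply Doob's inequality and expand the $p$th moment of the full sum. ■

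The next lemma combines a change of variables in the manner of Ramer (1974) with the following result of Ambrosio, Bruè, and Trevisan (2018, Theorem 4.1). Let $\gamma$ be the standard Gaussian measure on $\mathbb R^s$ and let $f\in W^{1,2}(\gamma)$. Then there is $g\ge0$ with $\|g\|_{L^2(\gamma)}\le C\|f\|_{W^{1,2}(\gamma)}$ such that
$$|f(z)-f(z')|\le|z-z'|\{g(z)+g(z')\}\tag{A2}$$
for all $z,z'$ outside a null set. The constant does not depend on $s$. Summing squares over coordinates extends this to vector-valued $f$.

**Lemma A.3:** *Let $Z\sim\gamma$, and let $u:\mathbb R^s\to\mathbb R^s$ be locally Lipschitz with $\mathbb E\|\nabla u(Z)\|_F^2=\kappa^2<\infty$. Then $\mathrm{TV}\{Z+u(Z),Z+\mathbb Eu(Z)\}\le C\kappa$, with $C$ absolute.*

**Proof:** Assume $\mathbb Eu=0$ and $\kappa\le1$. The Poincaré inequality gives $\mathbb E|u|^2\le\kappa^2$. Take $g$ from (A2) for $f=u$, and let $\mathcal B$ be the set $\{g<1/2,\|\nabla u\|_F\le1/2\}$ with the null sets removed. Then $\gamma(\mathcal B^c)\le C\kappa^2$, and $\Phi(z)=z+u(z)$ is injective on $\mathcal B$.

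On $\mathcal B$ we have $\log\det(I+\nabla u)\ge\operatorname{tr}\nabla u-\|\nabla u\|_F^2$. For a Borel set $E$, the area formula and $e^x\ge1+x$ give
$$\begin{aligned}\gamma(E)&\ge\int_{\mathcal B\cap\Phi^{-1}E}\det(I+\nabla u)\,e^{-z\cdot u-|u|^2/2}\,d\gamma\\&\ge\gamma(\Phi^{-1}E)-C\kappa^2-\mathbb E|Z\cdot u-\operatorname{tr}\nabla u|.\end{aligned}$$
Gaussian integration by parts yields $\mathbb E(Z\cdot u-\operatorname{tr}\nabla u)^2\le\mathbb E|u|^2+\kappa^2\le2\kappa^2$. ■

## Appendix 2. Proof of Theorem 3.1

Let $w,w'\in\mathbb R^{n+1}$ be standard Brownian motions sampled at the $t_i$. Let $\zeta_0,\dots,\zeta_{2n}$ be uniform random signs, and let $\xi\sim N(0,I_{n+1})$. All these variables are independent.

Put $\zeta=(\zeta_0,\dots,\zeta_n)$, and let $P_v$ be the law of $\sqrt v\,w+\zeta+\xi$. Fix $v\in(0,1]$ so small that $\mathbb P(\sqrt v\sup_{t\le1}|W_t|>1)\le0.01$. Write $T(y)=\sqrt n\,(\hat\theta_{K_j}(\alpha_j))_{j\le s}$.

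**Proposition A.1:** *For large $n$, thresholds $\alpha_j\in[2000,\infty]$ and $0<\Delta\le1$, there is a law $Q$ on $\mathbb R^{n+1}$ such that*
$$\mathrm{KL}(Q\|P_{v+\Delta})\le C(m\Delta^2+\Delta),\qquad \mathrm{TV}(Q\circ T^{-1},P_v\circ T^{-1})\le1/4 .$$
*Moreover, both $Q$ and $P_v$ give mass at least $15/16$ to $\{\|y\|_\infty\le3\sqrt{\log n}\}$.*

**Proof:** Let $c_0$ be a small absolute constant, chosen below. We use
$$\mathrm{KL}\{N(0,a)\|N(0,a+b)\}\le b^2/(2a^2),\qquad a>0,\ b\ge0 .$$
If $s>c_0\sqrt n$, take $Q=P_v$. The ordered eigenvalues of the covariance of $w$ satisfy $\lambda_i\le Cn/i^2$. Revealing $\zeta$ gives
$$\mathrm{KL}(P_v\|P_{v+\Delta})\le\sum_i\{\Delta\lambda_i/(1+v\lambda_i)\}^2\le C\sqrt n\,\Delta^2\le Cm\Delta^2,$$
and the other claims are clear.

Now let $s\le c_0\sqrt n$, so that $m^3=ns$, $m^2\le n$ and $s/m\le c_0^{2/3}$. The constants below do not depend on $c_0$. In this proof, a subscript $j$ on $d,N,S,B,\hat\theta$ refers to $(K_j,\alpha_j)$. Put $x=\sqrt v\,w$ and $\mu=x+\zeta$.

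*Step 1: high-frequency volatility.* Divide $\{0,\dots,n\}$ into at most $2m$ consecutive blocks $I$, each with at most $2n/m$ points. Set
$$H=\sqrt\Delta\,\{w'-\mathbb E(w'\mid\text{block sums of }w')\}.$$
For $b\in\mathbb R^{n+1}$ with block means $b_I$,
$$\mathbb E(b^\top H)^2\le\Delta\operatorname{var}\Big\{\sum_I\sum_{i\in I}(b_i-b_I)w'_i\Big\}\le\frac{2\Delta}m\sum_I\Big(\sum_{i\in I}|b_i-b_I|\Big)^2.\tag{A3}$$
The second inequality holds because each inner sum involves only increments within its own block. In particular $\mathbb EH_i^2\le8\Delta/m$. Since $m\ge n^{1/3}$, it follows that $\|H\|_\infty\le1$ with probability tending to one.

The increments of $x+H$ have covariance $\{(v+\Delta)I-\Delta\Pi\}/n$, where $\Pi$ is an orthogonal projection of rank at most $2m$. Hence
$$\mathrm{KL}(x+H\,\|\,\sqrt{v+\Delta}\,w)\le m\Delta^2/v^2.\tag{A4}$$

*Step 2: directions that move the fits separately.* Define the $(n+1)\times s$ matrix $R$ by $R_{ij}=\zeta_{i+K_j}/\sqrt n$. Since the lags are distinct, $\mathbb E\|R^\top R-I\|_F^2\le Cs^2/n$. Define the row vector
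$$J_j(y,\theta)=\frac{2\sqrt n}{N_j}\sum_i(d_jy)_i1\{(d_jy)_i^2\le\alpha_j+\theta\}(d_jR)_{i\cdot}.$$
A bar denotes averaging over $\xi$, so that $\bar S_j(z,\theta)=\mathbb E_\xi S_j(z+\xi,\theta)$. Then $\bar J_j=\sqrt n\,\nabla_z\bar S_j\,R$.

For $D\sim N(a,2)$, let $F(a,u)=\mathbb E\min(D^2,u)$. On $|a|\le8$, $u\ge2000$, the functions $F$, $\partial_aF$ and $\mathbb P(D^2\le u)=1-\partial_uF$ are bounded and Lipschitz with absolute constants. This follows by differentiating the normal density. Also $|\partial_aF-2a|\le1$ there. Consequently, if $\|R\|\le2$, $\|z\|_\infty,\|z'\|_\infty\le4$ and $\theta,\theta'\ge0$, then $|\bar J_j(z,\theta)|\le C$ and
$$|\bar J_j(z,\theta)-\bar J_j(z',\theta')|+|\bar B_j(z,\theta)-\bar B_j(z',\theta')|\le C\Big(\frac{|z-z'|}{\sqrt n}+|\theta-\theta'|\Big).\tag{A5}$$

Work on $\{\|x\|_\infty\le1\}$. Let $\theta_j^*\in[0,18]$ be the fixed point of the contraction $\theta\mapsto\mathbb E\{\bar S_j(\mu,\theta)\mid x\}$. It depends on $x$ only. Put
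$$\bar U_j=\sqrt n\{\bar S_j(\mu,\theta_j^*)-\theta_j^*\},\qquad \phi_j=\partial_aF(\cdot,\alpha_j+\theta_j^*).$$
Parity splitting gives $\mathbb E(\bar U_j^4\mid x)\le C$.

Let $\Lambda$ be the $s\times s$ matrix with rows $\Lambda_j=\bar J_j(\mu,\theta_j^*)$. Its entries are
$$\Lambda_{jl}=\frac1{N_j}\sum_i\phi_j\{(d_jx)_i+\zeta_{i+K_j}-\zeta_i\}(\zeta_{i+K_j+K_l}-\zeta_{i+K_l}).$$
Given $x$, the off-diagonal entries have mean zero. The mean of $\Lambda_{jj}$ is an average of numbers $-\{\phi_j(a+2)-\phi_j(a-2)\}/4\le-3/2$. Each summand is bounded and shares a sign with boundedly many others, so each entry has variance at most $C/n$. Thus $\|\Lambda^{-1}\|\le1$ with conditional probability at least $1-Cs^2/n$.

*Step 3: cancelling the effect of $H$.* For $t\in\mathbb R^s$ define
$$G_j(t)=\sqrt n\{\bar S_j(\mu+H+Rt,\theta_j^*)-\bar S_j(\mu,\theta_j^*)\}.$$
If $\|H\|_\infty\le1$, Taylor's formula gives
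$$G_j(0)=\frac{\sqrt n}{N_j}a^\top d_jH+O(|H|^2/\sqrt n),\qquad a_i=\phi_j\{(d_j\mu)_i\}.$$
The remainder has second moment at most $Cn\Delta^2/m^2$. Put $\bar a=\mathbb E(a\mid x)$. By parity splitting, the part of the linear term involving $a-\bar a$ has second moment at most $C\Delta/m$.

For the remaining part, apply (A3) conditionally on $x$ to $b=d_j^\top\bar a$. Here
$$b_i=\bar a_{i-K_j}1\{i\ge K_j\}-\bar a_i1\{i\le n-K_j\},$$
and $\bar a_i$ is a bounded Lipschitz function of $(d_jx)_i$, the same function for every $i$. An indicator changes within at most two blocks, and there we use $|b_i|\le C$. On all other blocks the Brownian increments give $\mathbb E\{(b_i-b_I)^2;\|x\|_\infty\le1\}\le C/m$. This part therefore has second moment at most $Cn\Delta/m^3$. Summing over $j$ and using $ns=m^3$ and $s\le m$,
$$\mathbb E\{|G(0)|^2;\ \|x\|_\infty,\|H\|_\infty\le1\}\le C(m\Delta^2+\Delta).$$

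By Markov's inequality, for small $c_0$ there is an event $\mathcal G$, determined by $x$, $H$ and the signs, of probability at least $0.95$, on which
$$\|x\|_\infty,\|H\|_\infty\le1,\qquad\|R^\top R-I\|\le\tfrac12,\qquad\|\Lambda^{-1}\|\le1,$$
$$|H|^2\le Cn/m,\qquad\sum_j\bar U_j^4\le Cs,\qquad|G(0)|^2\le C(m\Delta^2+\Delta).$$

On $\mathcal G$, consider the ball $|t|\le2|G(0)|$. There $|t|^2\le Cm\le Cn/m$, so $|H+Rt|^2\le Cn/m$ and $\|Rt\|_\infty\le\sqrt{s/n}\,|t|\le1$. By (A5), $\|\nabla G(t)-\Lambda\|\le C\sqrt{s/m}\le1/2$. Hence $t\mapsto t-\Lambda^{-1}G(t)$ is a contraction of the ball into itself. Its fixed point $t^*$ is measurable and satisfies $G(t^*)=0$.

Set $t^*=0$ off $\mathcal G$. Put $\mu'=\mu+H+Rt^*$, and let $Q$ be the law of $\mu'+\xi$. Since $t^*$ does not depend on $\xi$, the chain rule, convexity and (A4) give
$$\mathrm{KL}(Q\|P_{v+\Delta})\le m\Delta^2/v^2+\tfrac12\mathbb E|Rt^*|^2\le C(m\Delta^2+\Delta).$$
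The claim about $\|y\|_\infty$ holds because $\|\mu\|_\infty,\|\mu'\|_\infty\le4$ on $\mathcal G$.

*Step 4: the fits and their derivatives.* Fix an outcome in $\mathcal G$, so that only $\xi$ is random. Let $y=\mu+\xi$ and $y'=\mu'+\xi$. On $\Omega=\{|\xi|^2\le9(n+1)\}$ we have $S_j\le392$ at both points, so Lemma A.1 applies. The complement has probability at most $e^{-n}$, while $|T_j|+|\nabla T_j|\le C\sqrt n(1+|\xi|^2)$. Its contribution to the moments below is negligible.

Put $U_j=\sqrt n\{S_j(y,\theta_j^*)-\theta_j^*\}$ and
$$\Xi_j=\sup_{\theta\ge0}|B_j(y,\theta)-\bar B_j(\mu,\theta)|+m^{-1/2}+|U_j|/\sqrt n .$$
Define $U_j',\Xi_j'$ in the same way from $y',\mu'$. Since $G(t^*)=0$, both $U_j$ and $U_j'$ have mean $\bar U_j$. Parity splitting and Lemma A.2 give
$$\mathbb E(U_j-U_j')^2\le C|\mu-\mu'|^2/n\le C/m,\qquad \mathbb EU_j^4+m^2\,\mathbb E\Xi_j^4\le C(1+\bar U_j^4),$$
$$\mathbb E\sup_\theta|J_j(y,\theta)-\bar J_j(\mu,\theta)|^2\le Cs/n\le C/m .$$
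The last two bounds also hold for the primed quantities.

Let $\beta_j=\bar B_j(\mu,\theta_j^*)\in[1/2,1]$. On $\Omega$ we have $|\hat\theta_j-\theta_j^*|\le2|U_j|/\sqrt n$. By (A5), $|B_j(y,\theta)-\beta_j|\le C\Xi_j$ for $\theta$ between $\theta_j^*$ and $\hat\theta_j$, and likewise at $y'$. Lemma A.1 and (A5) now yield
$$|T_j(y)-T_j(y')|\le2|U_j-U_j'|+C|U_j|(\Xi_j+\Xi_j'),$$
$$|\nabla T_j(y)R-\Lambda_j/\beta_j|\le2\sup_\theta|J_j(y,\theta)-\bar J_j(\mu,\theta)|+C\Xi_j .$$
The second inequality also holds with $y',\mu',\Xi_j'$. Let $M$ have rows $\Lambda_j/\beta_j$, so that $\|M^{-1}\|\le1$. Squaring and summing over $j$,
$$\mathbb E|T(y)-T(y')|^2+\mathbb E\|\nabla T(y)R-M\|_F^2+\mathbb E\|\nabla T(y')R-M\|_F^2\le Cs/m.\tag{A6}$$

*Step 5: total variation.* Let $A=(R^\top R)^{-1/2}$. Decompose $\xi=RAZ+\xi^\perp$, where $Z\sim N(0,I_s)$ is independent of $\xi^\perp$. Given $\xi^\perp$, define
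$$\Phi(z)=(MA)^{-1}T(\mu+RAz+\xi^\perp),$$
and define $\Phi'$ with $\mu'$ in place of $\mu$. Then $\nabla\Phi-I=(MA)^{-1}(\nabla T\,R-M)A$.

Apply Lemma A.3 to both maps, and use $\mathrm{TV}\{N(a,I),N(a',I)\}\le|a-a'|$ for the two resulting normal laws. Averaging over $\xi^\perp$ and using (A6), we get $\mathrm{TV}\{T(y),T(y')\}\le C\sqrt{s/m}$ on $\mathcal G$. The unconditional distance is at most $0.05+Cc_0^{1/3}$, which is at most $1/4$ for small $c_0$. ■

**Proof of Theorem 3.1:** For (a), put $\lambda^2=\min(\nu_\gamma/2,\nu_\epsilon/4,\alpha_0/2000)$. For (b), replace the last entry by $\alpha_0/(36\log n)$. Take the data to be $\lambda y$. Under both $P_v$ and $P_{v+\Delta}$ this is a model in $\mathcal P$, since $\mathbb E(\zeta_0+\xi_0)^4=10$.

In case (a), $\hat V$ is a function of $T(y)$ with thresholds $\alpha_j/\lambda^2\ge2000$. In case (b), all squared returns are at most $\alpha_0$ when $\|y\|_\infty\le3\sqrt{\log n}$. On that event every fit is a sample mean, so $\hat V$ agrees with a function of $T(y)$ with infinite thresholds.

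Choose $\Delta=c_1\min(1,\sqrt{L/m})$, with $c_1$ so small that $\mathrm{KL}(Q\|P_{v+\Delta})\le L/6$. Let $E=\{|\hat V-\lambda^2v|<\lambda^2\Delta/2\}$. If $P_v(E^c)\ge\delta$, we are done. Otherwise Proposition A.1 gives $Q(E)\ge1-\frac18-\frac14-\frac2{16}=\frac12$. Data processing yields
$$L/6\ge\tfrac12\log\{1/P_{v+\Delta}(E)\}-\log2 .$$
Thus $P_{v+\Delta}(E)\ge\delta^{1/3}/4\ge\delta$. On $E$, the error under $P_{v+\Delta}$ exceeds $\lambda^2\Delta/2$. ■

## Appendix 3. Proofs for Section 4

**Proof of Proposition 4.1:** Let $b^2=n^{\kappa-1/4}$. Let $\epsilon_i=\pm b$ with probability $b^{-4}/2$ each, and $\epsilon_i=0$ otherwise. Then $\operatorname{var}\{(\epsilon_1-\epsilon_0)^2\}\to2$, so $a_1\ge4b^2$ for large $n$, while $a_K=o(b^2)$.

Let $M$ count the nonzero $\epsilon_i$, and let $M'$ count the adjacent pairs with exactly one nonzero value. The lag-one fit is a sample mean, so it is at least $M'b^2/n$. At lag $K$ at most $2M$ returns are nonzero. If $1\le M\le n/16$, the estimating function is therefore negative at $8Ma_K/n$, and the fit is smaller than this value. If also $M'\ge M$, then $|\hat V^{\rm WB}|\ge cMb^2/K$.

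For $\kappa=1$, the event $M=1$ has probability asymptotic to $n^{-1/2}$. For $\kappa=1/2$, Chebyshev's inequality gives $M/\sqrt n\to1$ and $M'/\sqrt n\to2$ in probability. In both cases $Mb^2/K\ge cn^{1/12}$ on the relevant event, whereas $V=0$. ■

**Proof of Theorem 4.1:** Put $\Delta=\sqrt{L/m}\le1$ and $\tau^2=C_0\sqrt{K/L}\ge C_0$. We use repeatedly
$$r\le m\le\sqrt n\le K\le\frac{2n}m,\qquad Kr\ge\frac{m^2}3,\qquad\tau^{-4}\le\Delta^2,\qquad\frac{\sqrt m}{\tau^2r}\le C\Delta.\tag{A7}$$

*Step 1: the price.* Let $x_i=\tilde X(t_i)$ and $\omega_i=\max_{|l-i|\le2K}|x_l-x_i|$. Let $V^\circ$ be (3) computed from $x$ with infinite thresholds. We claim that, with probability at least $1-3\delta$,
$$\max_i\omega_i\le C_1,\qquad\sum_i\omega_i^2\le Cn/m,\qquad|V^\circ-V|\le C\Delta,\tag{A8}$$
with constants that do not depend on $C_0$.

Let $O_b$ be the oscillations of $\tilde X$ on consecutive intervals of length $K/n$. There are at most $m+1$ of them. The exponential martingale inequality gives $\mathbb E\{\exp(cmO_b^2)\mid\text{past}\}\le2$. Hence $\sum_bO_b^2\le C$ with probability at least $1-e^{-m}$. This implies the first two bounds.

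Next, $V^\circ$ is a linear combination of realized variances on subgrids of mesh at most $4/m$. The weights have sum $1+O(1/m)$ and bounded absolute sum. Each realized variance equals $V+O(1/m)$ plus a martingale sum $Z$. The increments of $Z$ are conditionally sub-exponential on the scale of the mesh, so $\mathbb Ee^{\lambda Z}\le e^{C\lambda^2/m}$ for $|\lambda|\le cm$. Jensen's inequality passes this bound to the combination. Chernoff's bound with $\lambda=\pm c\sqrt{Lm}$ completes the proof of (A8).

Fix $C_0>\max\{4(C_1+1)^2,4\nu_\epsilon+2\}$. From now on we condition on a price path satisfying (A8).

*Step 2: the bias.* Let $e=\epsilon_1-\epsilon_0$, which is symmetric. Let $\theta_j^*\in[0,2\nu_\epsilon]$ solve $\mathbb E\min(e^2,\alpha_j+\theta)=\theta$. The solution is unique and nondecreasing in $j$. Thus the numbers $\tau_j=(\alpha_j+\theta_j^*)^{1/2}$ lie in $[\tau,2\tau]$ and are at least $\tau/(4r)$ apart. For $0\le z\le\tau/2$ it follows that
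$$\frac1r\sum_j\mathbb P(||e|-\tau_j|\le z)\le\mathbb P(|e|\ge\tau/2)\Big(\frac{8z}\tau+\frac1r\Big)\le C\tau^{-4}\Big(\frac z\tau+\frac1r\Big).\tag{A9}$$

Put $f_j(z)=\min(z^2,\tau_j^2)$. The second derivative of $z^2-f_j(z)$ consists of a density $2$ on $|z|>\tau_j$ and masses $2\tau_j$ at $\pm\tau_j$. Taking second differences and using the symmetry of $e$, we get for $|z|\le\tau/2$
$$0\le z^2+\theta_j^*-\mathbb Ef_j(e+z)\le C\tau^{-4}z^2+2\tau|z|\,\mathbb P(||e|-\tau_j|\le|z|).$$

For $k\in\{j,K+j\}$ let $S_k=N_k^{-1}\sum_if_j\{X(t_{i+k})-X(t_i)\}$, and put $A_j=S_{K+j}-S_j$. Apply the last display with $z=x_{i+k}-x_i$, bounding $|z|$ by $\omega_i$ on the right. By (A7)–(A9), its average over $i$ and $j$ is at most $C\{\tau^{-4}/m+\tau^{-3}/(r\sqrt m)\}\le C\Delta/m$. Therefore
$$\Big|\frac n{Kr}\sum_j\mathbb EA_j-V^\circ\Big|\le C\Delta,\qquad\frac n{Kr}\sum_j|\mathbb EA_j|\le C.\tag{A10}$$
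For a single $j$, Markov's inequality in place of (A9) gives
$$|\mathbb ES_k-\theta_j^*|\le C(1/m+\tau^{-3}/\sqrt m)\le C(1/m+\sqrt{L/n}).\tag{A11}$$

*Step 3: the fluctuation.* For any fixed choice of signs let $Z=\frac n{Kr}\sum_j\pm(A_j-\mathbb EA_j)$. We show that
$$\mathbb P(|Z|>Cu/\sqrt{mL})\le3e^{-u},\qquad L\le u\le2m,\tag{A12}$$
following the martingale approach of Houdré and Reynaud-Bouret (2003).

The variable $Z$ is a sum over pairs $(i,l)$ with weights at most $2/(Kr)$, and each index lies in at most $4r$ pairs. Its Hoeffding decomposition $Z=\sum_ig_i(\epsilon_i)+\sum_{(i,l)}h_{il}(\epsilon_i,\epsilon_l)$ therefore satisfies
$$\|h_{il}\|_2\le\frac C{Kr},\quad\|h_{il}\|_\infty\le\frac{C\tau^2}{Kr},\quad\|g_i\|_2\le\frac CK,\quad\|g_i\|_\infty\le\frac{C\tau^2}K.$$

For $2K\le i\le n-2K$ there is cancellation in $g_i$. Replacing $x$ by zero changes $g_i$ by at most $C\omega_i/K$ in $L^2$. After this replacement, the four pairs at $i$ with lags $j$ and $K+j$ contribute multiples of the same function of $\epsilon_i$, with total weight $O(1/(nr))$. Thus $\|g_i\|_2\le C(\omega_i/K+1/n)$. Including the $O(K)$ boundary indices, $\sum_i\|g_i\|_2^2\le C/m$.

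Reveal $\epsilon_0,\epsilon_1,\dots$ in turn. Then $Z$ is a martingale with increments at most $C\tau^2/K\le C/\sqrt{mL}$. Its predictable variation is at most $C/m+2\|\sum_iv_i\|^2$, where
$$v_i=(h_{il}(\epsilon_i,\cdot))_{l>i}\in\bigoplus_lL^2(\text{law of }\epsilon_l)$$
are independent centred vectors. They satisfy
$$\|v_i\|\le\frac{C\tau^2}{K\sqrt r}\le\frac C{m\sqrt L},\qquad\mathbb E\Big\|\sum_iv_i\Big\|^2\le\frac{Cn}{K^2r}\le\frac Cm .$$
For a unit vector $a=(a_l)$, the bound of $4r$ pairs per index gives
$$\sum_i\mathbb E\langle v_i,a\rangle^2\le\sum_i\Big(\sum_l\|h_{il}\|_2\|a_l\|\Big)^2\le C/K^2 .$$

We use Talagrand's inequality in the form of Klein and Rio (2005). For independent centred vectors of norm at most $b$, whose sum has weak variance at most $\varsigma^2$, the norm of the sum exceeds $C(\mathbb E\|\sum v_i\|+\varsigma\sqrt u+bu)$ with probability at most $e^{-u}$. Outside such an event, the predictable variation is at most $\sigma_u^2$, where $\sigma_u=C\{m^{-1/2}+u/(m\sqrt L)\}$.

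By Freedman (1975), a martingale with increments at most $b$ has predictable variation at most $\sigma_u^2$ and modulus above $C(\sigma_u\sqrt u+bu)$ with probability at most $2e^{-u}$. This proves (A12).

Use (A12) first with $u=L$ and all signs positive. Then use it with $u=2m$ and a union bound over the $2^r$ choices of signs. Together with (A8) and (A10), we obtain with probability at least $1-6\delta$
$$\Big|\frac n{Kr}\sum_jA_j-V\Big|\le C\Delta,\qquad\frac n{Kr}\sum_j|A_j|\le\frac C\Delta.\tag{A13}$$

*Step 4: from truncated means to Huber fits.* For $k\in\{j,K+j\}$, let $p_k(\theta)$ be the fraction of lag-$k$ squared returns exceeding $\alpha_j+\theta$. Put $L'=L+\log n\le2m$. Each of the following statements holds for all $2r$ lags simultaneously, with probability at least $1-\delta$.

(i) $|S_k-\mathbb ES_k|\le C\sqrt{L'/n}$. This follows from parity splitting and Bernstein's inequality, since $\tau^2\sqrt{L'/n}\le C$.

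(ii) $\sup_\theta|p_k(\theta)-\mathbb Ep_k(\theta)|\le C\sqrt{L'/n}$. This follows from Lemma A.2 and the bounded differences inequality.

(iii) $p_k(0)\le C\Delta^2$. Indeed, every return counted has an endpoint with $|\epsilon_i|>\tau/4$. By Chernoff's bound there are at most $Cn\tau^{-4}+L$ such points.

By (i), (A11) and Lemma A.1, for large $n$,
$$|\hat\theta_k(\alpha_j)-\theta_j^*|\le h:=C(1/m+\sqrt{L'/n})\le Cm^{-1/2}.$$
The same lemma and (iii) give $\pi:=\max_kp_k(0)\le\min(1/2,C\Delta^2)$.

Let $q_j$ be the supremum of $|p_{K+j}(\theta)-p_j(\theta)|$ over $\theta\ge0$ with $|\theta-\theta_j^*|\le h$. Let $\bar q$ be the average of the $q_j$. For such $\theta$, adding the price increment can change the $i$th indicator only if the modulus of the noise increment is within $\omega_i+h$ of $\tau_j$. Hence (ii), (A8) and (A9) give
$$\bar q\le\min\big\{\pi,\ C\sqrt{L'/n}+C\tau^{-4}(m^{-1/2}+1/r)\big\}.$$
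Since $m\sqrt{L'/n}\le\sqrt{2m}$, it follows from (A7) that
$$mh\bar q\le C\{\pi+mL'/n+\tau^{-4}(1+\sqrt m/r)\}\le C\Delta .$$

Finally, (A1) says that $\hat\theta_k=S_k+\int_{\theta_j^*}^{\hat\theta_k}p_k(\theta)\,d\theta$. With $\hat A_j=\hat\theta_{K+j}(\alpha_j)-\hat\theta_j(\alpha_j)$, subtraction gives $|\hat A_j-A_j|\le\pi|\hat A_j|+hq_j$. As $\pi\le1/2$,
$$\frac n{Kr}\sum_j|\hat A_j-A_j|\le2\pi\frac n{Kr}\sum_j|A_j|+2mh\bar q\le C\Delta .$$
Combine this with (A13). The exceptional probabilities add up to $12\delta$. ■

**Proof of Corollary 4.1:** Steps 2–4 use the price only through (A8), so we verify (A8) for each of the two series. Write its signal as $x+z$, where $x_i=(\tilde X\pm\tilde Y)(t_i)$ and $z$ is the synchronisation error. Step 1 applies to $x$, with exceptional probability $3\delta$.

The oscillation bounds for $\tilde X$ and $\tilde Y$ give the first two parts of (A8) for $x+z$, with exceptional probability $2\delta$. The same argument on intervals of length $1/n$ gives $|z|^2\le C$, with exceptional probability $e^{-n}\le\delta$. Replacing $x$ by $x+z$ then changes $V^\circ$ by at most
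$$CK^{-1}\max_{k\le2K}(|d_kx||z|+|z|^2)\le CK^{-1/2}\le C\Delta .$$
Steps 2–4 cost $9\delta$, so each series has exceptional probability at most $15\delta$. Polarisation completes the proof. ■

## Appendix 4. Proof of Theorem 5.1

**Proof:** *Lower bound.* It suffices to consider a sequence of estimators whose maximal risk tends to zero. The bias $\beta(p)$, with $p=(v,\eta)$, is smooth and tends to zero uniformly on $U_\rho$. Let $p_n$ minimise $\beta(p)+|p-(v_0,\eta_0)|^2$ over $U_\rho$. Then $p_n\to(v_0,\eta_0)$, so $p_n$ is eventually interior and $\nabla\beta(p_n)\to0$. We work at $p_n=(v,\eta)$.

For $e=(i,l)\in\mathcal E$, let $I_e=(t_i,t_l]$ and let $h_e$ be its length. The corresponding return $D_e$ has variance $\varsigma_e=vh_e+2\eta$. Put
$$a_e=\mathbb E\{f_e(D_e)(D_e^2-\varsigma_e)\}/(2\varsigma_e^2).$$
This is the derivative of $\mathbb Ef_e(D_e)$ with respect to $\varsigma_e$. Therefore
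$$\sum_ea_eh_e\to1,\qquad\sum_ea_e\to0.\tag{A14}$$

The projection of $\hat V$ on the second Wiener chaos is $\sum_ea_e(D_e^2-\varsigma_e)$. Let $A$ be the symmetric matrix of the quadratic form $\sum_ea_eD_e^2$ in the observed prices. Let $x$ be the vector of latent prices, and put $k(t,u)=\sum_ea_e1_{I_e}(t)1_{I_e}(u)$. Then
$$\begin{aligned}\operatorname{var}\hat V\ge\operatorname{var}\sum_ea_eD_e^2&=2v^2\|k\|_2^2+4\eta^2|a|^2+2\eta^2\sum_iA_{ii}^2+4\eta\,\mathbb E|Ax|^2\\&\ge2v^2\|k\|_2^2+4\eta^2|a|^2.\end{aligned}\tag{A15}$$

For $\ell>0$ let $g(t,u)=\ell^{-1}(1-|t-u|/\ell)_+$ on $[0,1]^2$. Then $\|g\|_2^2\le2/(3\ell)$ and
$$h_e-\iint_{I_e\times I_e}g=\int_0^{h_e}(1-z/\ell)_+^2\,dz\in[0,\ell/3].$$
Subtract $\ell/6$, multiply by $a_e$ and sum over $e$. The Cauchy–Schwarz inequality and (A15) give
$$\begin{aligned}\sum_ea_eh_e-\frac\ell6\sum_ea_e&\le\|k\|_2\sqrt{\frac2{3\ell}}+\frac{\ell\sqrt N}6|a|\\&\le(\operatorname{var}\hat V)^{1/2}\Big(\frac1{3\ell v^2}+\frac{N\ell^2}{144\eta^2}\Big)^{1/2}.\end{aligned}$$
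Take $\ell^3=24\eta^2/(Nv^2)$. The last bracket equals $1/(2\ell v^2)$, and the left side tends to one by (A14). Hence
$$\operatorname{var}\hat V\ge\{1+o(1)\}\,2v^2\ell=\{1+o(1)\}(192\eta_0^2v_0^4/N)^{1/3}.$$

*Attainment.* Since $\mathbb E\hat\theta_j(\infty)=vj/n+2\eta$ at every lag $j$, the estimator is unbiased. It is a quadratic form, so its variance is given by the equality in (A15). Put $\ell=K/n$. The assumption $s=o(\sqrt n)$ gives $r=o(K)$ and $1/K=o(\ell)$.

The coefficients are $a_e=\pm\{1+o(1)\}/(Kr)$, so $|a|^2\sim4/(N\ell^2)$. The kernel $k$ is bounded and vanishes for $|t-u|>2\ell$. For $t\in[2\ell,1-2\ell]$ it equals $(1-|t-u|/\ell)_++o(1)$ uniformly. Thus $\|k\|_2^2\sim2\ell/3$.

Also $A_{ii}=O(1/n)$, except at $O(K)$ boundary indices where it is $O(1/K)$, and $\mathbb E(Ax)_i^2=O(\ell/K^2)$. The two remaining terms in (A15) are therefore $O(1/K)=o(\ell)$. Uniformly on $U_\rho$, the risk is
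$$\{1+o(1)\}\Big(\frac43v^2\ell+\frac{16\eta^2}{N\ell^2}\Big).$$
Insert $\ell^3\sim24\eta_0^2/(Nv_0^2)$ and let $\rho\to0$. ■
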